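\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tow}{tow}

\title{Tight treedepth bounds for the shortest ascent\\ with any number of flips per step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sparse valued constraint satisfaction problem (VCSP) can still leave local search with no short way up.
I study Boolean VCSPs with $n$ variables and treedepth $d$, and local search that flips up to $k$ variables per step.
For $d$ above an absolute constant and $n$ large in terms of $d$ and $k$, I show that the worst-case length of a shortest ascent is $n$ times a tower of $d\pm O(1)$ twos with $d+k$ on top.
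The lower bound uses only binary constraints, and the upper bound allows any arity.
For $k\le\sqrt n$, it follows that the treedepth needed for all ascents from some assignment to have length $2^{\Omega(n/k)}$ is $\log^* n-\log^*(k+\log^* n)\pm O(1)$.
For single flips this is $\log^* n-\log^*\log^* n\pm O(1)$.
When $k$ grows at least as fast as some fixed iterated logarithm of $n$, it is a constant.
\end{abstract}

\section{Introduction}

Kaznatcheev~\cite[Proposition 1]{Kaz24} used snake-in-the-box codes to build Boolean valued constraint satisfaction problems (VCSPs) of treedepth $d$ in which every ascent from $0^n$ has length at least $\frac{9}{64d}2^d n$.
Polylogarithmic treedepth can therefore make all ascents superpolynomial.
He later obtained the bound $\frac{9}{128}2^c(n-c)$ for vertex cover number $c$~\cite{Kaz26}.
A better dependence on treedepth comes from the chains of gadgets of Monien and Tscheuschner~\cite{MT10}, Michel and Scott~\cite{MS24}, and Kaznatcheev and Volgering~\cite{KV26}.
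These make all ascents exponential at treedepth $\Theta(\log n)$, so they give lengths that are doubly exponential in $d$.
In the other direction, Cohen et al.~\cite{CJKMV26} proved that treedepth three always admits an ascent of length at most $3n-1$, although other ascents can be exponential.
They conjectured that polynomial ascents exist at every constant treedepth.

These results concern steps that flip one variable.
A natural response to slow progress is to allow up to $k$ flips per step, and to stop only when no such step helps.
I determine the worst case for every $k$, up to an additive constant in the treedepth.
Write $\tow_h(a)$ for a tower of $h$ twos with $a$ on top.
In Section~\ref{sec:long}, for an absolute constant $C$ and all $k\ge1$, $d\ge C$ and $n\ge Ck$, I build a binary Boolean VCSP of treedepth at most $d$ in which all such ascents from $0^n$ have length at least
\[
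\frac{n}{Ck}\cdot\min\left\{\tow_{d-C}(d+k),\;2^{n/(Ck)}\right\}.
\]
The instance depends on $k$, and the bound also holds if steps of equal fitness are allowed.
In Section~\ref{sec:short}, I show that every Boolean VCSP of treedepth $d$ has such an ascent of length at most $n\cdot\tow_{d+4}(d+k)$ from every assignment.

Both terms on top of the tower matter.
For $k=1$, the term $d$ places the change from near-linear to exponential shortest ascents at treedepth $\log^*n-\log^*\log^*n\pm O(1)$.
In particular, the conjecture of Cohen et al.\ holds for Boolean VCSPs, as does its analogue for each fixed $k$.
The term $k$ shows that this analogue fails for very slowly growing $k$.
With $\lceil\log\log n\rceil$ flips per step, for example, all ascents from $0^n$ can have length $2^{\Omega(n/\log\log n)}$ at \emph{constant} treedepth.

Several ideas in the proofs come from earlier work.
Making local search evaluate a circuit is the method behind PLS-completeness~\cite{JPY88,Kre90,SY91}.
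Addressing a long counter by short counters goes back to Stockmeyer~\cite{Sto74}.
Repeating bits to defeat larger steps is the idea of long $k$-paths~\cite{HGD94,DJW98}.
Blocking progress until many leaves have flipped is the trick in~\cite[Example 6]{Kaz26}.
The upper bound builds on the practice of treating equivalent subtrees alike, as used for reconfiguration by Wrochna~\cite{Wro14} and by Hatanaka, Ito and Zhou~\cite{HIZ18}.

\section{Background}

A \textbf{Boolean VCSP} on $n$ variables is a finite collection of constraints $C_S:\{0,1\}^S\to\mathbb Z$ with \textbf{scopes} $S\subseteq[n]$.
It defines the \textbf{fitness} $f(x)=\sum_S C_S(x[S])$ of each assignment $x\in\{0,1\}^n$.
It is \textbf{binary} if all scopes have at most two elements, so any quadratic polynomial with integer coefficients gives a binary VCSP.
A \textbf{literal} is a variable $x_i$ or its negation $1-x_i$.

A \textbf{$k$-step} flips at most $k$ variables.
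A \textbf{$k$-peak} is an assignment whose fitness no $k$-step increases.
A \textbf{$k$-ascent} is a sequence of $k$-steps, each strictly increasing fitness, that ends at a $k$-peak.
Its length is its number of steps.
A \textbf{weak} $k$-ascent may also use steps that leave fitness unchanged.
The ascents of~\cite{Kaz24} are the $1$-ascents.

The \textbf{constraint graph} joins variables that share a scope.
A \textbf{treedepth decomposition} of a graph is a rooted forest on its vertices such that every edge of the graph joins a vertex to one of its ancestors.
The \textbf{treedepth} is the least $d$ for which some decomposition has at most $d$ vertices on each root-to-leaf path.
Every clique lies on one such path.
Roots have depth $0$.

Logarithms are in base two, and for a statement $A$ the value $[A]$ is $1$ if $A$ holds and $0$ otherwise.
Let $\tow_0(a)=a$ and $\tow_{h+1}(a)=2^{\tow_h(a)}$.
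Let $\log^*a$ be the least $h$ with $\tow_h(1)\ge a$.
Then $\log^*\tow_h(a)=h+\log^*a$ for $a\ge1$.

\section{All ascents are long with log-star treedepth}
\label{sec:long}

Each extra unit of treedepth adds one exponential to the length of the shortest ascent.

\begin{theorem}
\label{thm:long}
There is a constant $C$ such that, for all integers $k\ge1$, $d\ge C$ and $n\ge Ck$, there is a binary Boolean VCSP on $n$ variables of treedepth at most $d$ in which every weak $k$-ascent from $0^n$ has length at least
\[
\frac{n}{Ck}\cdot\min\left\{\tow_{d-C}(d+k),\;2^{n/(Ck)}\right\}.
\]
\end{theorem}

I first lay out a long binary counter on a shallow tree.
I then pass all communication at each node of the tree through one variable, so that a level costs one unit of treedepth.
Finally, I force every weak $k$-ascent to carry out the count.
Fix $k$ throughout.
All constants hidden in $O(\cdot)$ are absolute.

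\subsection{Counting on a shallow tree}

Let $b$ be an absolute constant large enough for the construction in Lemma~\ref{lem:circuit}.
A \textbf{circuit of height $h$} consists of bits placed at the nodes of a rooted tree of maximum depth $h$.
The bits take values in rounds $t=0,1,\dots$.
The words `above' and `below' refer to ancestors and descendants of a node, including the node itself.
There are four kinds of components.
\begin{itemize}
\item A \textbf{register} has an initial value. Afterwards it is a function of the previous round's values of at most $b$ bits above it.
\item A \textbf{gate} is a function of the current values of at most $b$ bits above it.
\item A \textbf{bus} has a list of pairs of bits $(a,u)$, each pair placed at a single node below it. The bits $a$ are registers, and exactly one of them is $1$ in each round. The bus equals the corresponding $u$.
\item A \textbf{selector} belongs to a node of depth $h-1$ and has a width $R$ with $2^{R+1}\le k$. It has input registers $r_1,\dots,r_R$ that are never all zero, and bits $z_i=[\,i\text{ is the largest index with }r_i=1\,]$. For each $i$, the bits $r_i$ and $z_i$ are placed together at a child of the node.
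\end{itemize}
Each node holds at most $b$ bits, pairs and selectors.
Any chain of non-registers in which each reads the preceding one must have at most $h$ bits.
The circuit \textbf{counts to $T$} if some integer affine function of its registers equals $t$ in round $t$, for all $0\le t\le T$.

\begin{lemma}
\label{lem:circuit}
Let $h\ge2$, and let $R$ and $M$ be powers of two with $16\le R\le M\le\tow_{h-1}(R/4)$.
If $R\le h$ or $2^{R+1}\le k$, then some circuit of height $h$ with $O(M+h)$ nodes counts to $2^M$.
\end{lemma}

\begin{proof}
A \textbf{drum} of length $L$ has an input bit and an output bus at its root node.
In its own subtrees under that node, it has registers $x_0,\dots,x_{L-1}$ with arbitrary initial values, and gates $\tau_0,\dots,\tau_{L-1}$.
Whatever the inputs are, in round $t$ it must satisfy
\[
\mathit{out}=x_{t\bmod L},\qquad \tau_j=\mathit{in}\cdot[t\equiv j \bmod L],
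\]
and the next value of $x_j$ is $x_j\oplus\tau_j$.
A drum of \textbf{level} $i$ will be rooted at depth $h-i$, with its $x_j$ and $\tau_j$ at depth $h$.

\emph{Level one.}
These drums have length $R$.
The root has $R$ children.
Child $j$ holds $x_j$, a register $p_j=[t\equiv j\bmod R]$, and the gate $\tau_j=p_j\wedge\mathit{in}$.
The output is the bus with pairs $(p_j,x_j)$.
There are two ways to produce the pulses $p_j$.

If $R\le h$, give every node of the circuit at depth $j<R$ a register with initial value $[j=0]$.
Each copies the register of its parent.
The one at the root copies the register of one node of depth $R-1$, through a bus with a single pair.
The registers at depth $j$ then equal $[t\equiv j\bmod R]$.
So $p_j$ can copy the register of its ancestor at depth $(j-1)\bmod R$.

If $2^{R+1}\le k$, give the drum a selector whose inputs are all initially $1$.
Update $r_i$ to $(r_i\wedge\neg z_i)\vee z_1$.
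Then $r_1$ is always $1$, so a bus with the pair $(r_1,z_1)$ at the drum's root makes $z_1$ available for these updates.
We get $z_{R-j}=[t\equiv j\bmod R]$ for $0\le j<R$.
Place $r_{R-j}$ and $z_{R-j}$ at child $(j+1)\bmod R$, whose pulse copies $z_{R-j}$.

\emph{Counters.}
A \textbf{counter} of length $\ell$ consists of two drums of length $\ell$ and a register $\gamma$ at their common root.
Divide the rounds into frames of $\ell$ rounds.
The first drum has input $0$ and stores a single $1$ in its last position, so its output $e$ marks the last round of each frame.
The second drum has input $\gamma$ and output $u$.
The carry $\gamma$ starts at $1$ and is updated to $e\vee(\gamma\wedge u)$.
In each frame, the number $\sum_j2^jx_j$ in the second drum increases by one modulo $2^\ell$, and $u\oplus\gamma$ runs through the digits of the new number.

\emph{Higher levels.}
Set $\ell_1=m_1=R$, $\ell_{i+1}=2^{\ell_i/2}$ and $m_{i+1}=2^{\ell_i}$.
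These are powers of two with $\ell_i\le m_i\le\ell_i^2\le\ell_{i+1}$.
Suppose that we have level-$i$ drums of lengths $\ell=\ell_i$ and $m=m_i$.
I build a level-$(i+1)$ drum of any length $L$ that is a power of two with $m\le L\le2^\ell$.
This includes the lengths $\ell_{i+1}$ and $m_{i+1}$.

The root has children $j=0,\dots,L/m-1$.
Child $j$ holds a register
\[
a_j=[\,\lfloor t/m\rfloor\equiv j \bmod L/m\,]
\]
and is the root of a drum of length $m$ with input $a_j\wedge\mathit{in}$ and output $u_j$.
The new output is the bus with pairs $(a_j,u_j)$.
The smaller drums, concatenated in order, behave as a drum of length $L$.

To produce $a_j$, give child $j$ its own counter of length $\ell$, initialized so that it holds $(q-jm/\ell)\bmod2^\ell$ at the start of frame $q$.
Then $a_j$ should be $1$ in frame $q$ exactly when this number has zeros in all positions from $\log(m/\ell)$ to $\log(L/\ell)-1$.
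Mark these positions in one more drum of length $\ell$ with input $0$.
One register records whether a marked digit of the new number has been $1$ so far in the frame.
At the end of the frame, the result of this test, including the last digit, sets $a_j$ for the next frame, and the record is reset.

Suppose that level-$i$ drums use at most $\kappa_i\ge1$ non-root nodes per unit of length.
We can take $\kappa_1=1$ and $\kappa_{i+1}=\kappa_i(1+4\ell_i/m_i)$.
Since $\ell_i/m_i=1/\ell_i\le2^{-i}$ for $i\ge2$, a drum of length $L$ has $O(L)$ nodes.
Each child is the root of four drums and holds $O(1)$ bits.
Also $\ell_{i+1}/4\ge2^{\ell_i/4}$, which gives $m_h\ge\tow_{h-1}(R/4)$.
So there are drums of length $M$ at some level $i\le h$.

\emph{The whole circuit.}
Take a path from the root to depth $h-i$.
At its end, put a counter of length $M$ starting at zero, and a further drum of length $M$ with input $1$.
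Let $x_j,\tau_j$ belong to the second drum of the counter, and let $\tau'_j$ be the gates of the further drum.
Passing on a carry preserves $\sum_j2^j(x_j+\tau_j)$, so this sum is $q+1$ throughout frame $q<2^M$.
Hence, for $t<M2^M$,
\[
t=M\Big(\sum_j2^j(x_j+\tau_j)-1\Big)+\sum_j j\,\tau'_j .
\]
Put a register beside each bit in this formula to copy it, and start the circuit from what was round $1$.
The same formula in the new registers shows that the circuit counts to $2^M$.
A chain of non-registers runs down through input gates, or up through output buses, or has at most two bits.
So it has at most $h$ bits.
\end{proof}

\subsection{One variable per level}

A \textbf{program} has Boolean variables with initial values and a list of $Q$ instructions.
Its \textbf{run} executes the list over and over, and each trip through the list is a \textbf{pass}.
An instruction has a set of \textbf{targets} and a set of \textbf{rules}
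\[
\lambda_1\wedge\dots\wedge\lambda_r\Rightarrow\lambda .
\]
The conclusion $\lambda$ is a literal of a target.
The premise, which may be empty, consists of literals of non-targets.
Whenever the instruction is executed, each target must have a rule with a true premise, and all such rules must agree on its new value.

A program may also have selectors.
Each has input variables $r_1,\dots,r_R$ that are never all zero in the run, where $2^{R+1}\le k$.
It has its own \textbf{trigger} variable $y$, which is not an input of any selector.
It also has read-only \textbf{outputs} $o_1,\dots,o_R$, which may occur in premises but do not count as program variables.
The outputs are \textbf{correct} if $o_i=1$ exactly when $y=1$ and $i$ is the largest index with $r_i=1$.
In the run, they are always correct.
For each selector, I require the following.
\begin{itemize}
\item[(S1)] An instruction that targets an input does not target the trigger, and is executed only when the trigger is $0$.
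\item[(S2)] An instruction that reads an output targets neither the trigger nor an input.
\end{itemize}
The \textbf{graph} of the program has a clique on the variables and outputs of each rule, and on each triple $y,r_i,o_i$.

The program \textbf{counts to $T$} if three conditions hold.
The last instruction has a set $U$ of targets, none of which is a target of another instruction.
The preceding instruction copies $U$ to a set $U'$ by rules $u\Rightarrow u'$ and $\neg u\Rightarrow\neg u'$.
And some integer affine function $\Phi$ satisfies $\Phi(U)=\pi$ after $\pi$ passes, for all $0\le\pi\le T$.

\begin{lemma}
\label{lem:program}
Suppose that a circuit of height $h$ with $N$ nodes counts to $T$.
Then so does a program with an absolute constant number $Q$ of instructions, with $O(N)$ variables, outputs and rules, with premises of length $O(1)$, and with a graph of treedepth at most $h+O(1)$.
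\end{lemma}

\begin{proof}
One pass will update all bits simultaneously from their values at the start of the pass.
Non-registers update in every pass.
Registers update only in the passes $\pi\equiv h\pmod{h+1}$, numbering from $0$.
The bound on chains means that all non-registers have settled by then.
So after $\pi$ passes the registers hold their values from round $\lfloor\pi/(h+1)\rfloor$.

To time this, add bits $\sigma_0,\dots,\sigma_h$ along a path from the root to depth $h$.
In every pass, $\sigma_j$ copies $\sigma_{j-1}$ as a gate would, and $\sigma_0$ copies $\sigma_h$ as a bus with a single pair would.
Initially only $\sigma_1$ is $1$.
Every register also reads $\sigma_0$, and keeps its value unless $\sigma_0=1$.
Let $U$ be the set of all bits.
As $\pi\bmod(h+1)$ is a linear function of the $\sigma_j$, the required $\Phi$ exists.

Give each bit $u$ a backup $u'$ and some \textbf{buffers} at its own node.
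A register or gate has one buffer for each bit that it reads.
A bus or selector bit has one buffer.
Give each node one variable called its \textbf{wire}, and each selector a trigger and outputs, with $o_i$ at the node of $r_i$.
Number the $O(1)$ bits at each node.
A pass consists of the following instructions.
\begin{enumerate}
\item For each number $i$, two instructions. First, each node that has a bit numbered $i$ copies it to its wire. Then every buffer for that bit copies that wire.
\item For each number $i$, two more. First, at each node whose bit $i$ is a bus, the wire $w$ is set by the rules $a\wedge u\Rightarrow w$ and $a\wedge\neg u\Rightarrow\neg w$ for the pairs $(a,u)$ of the bus. Then the buffer of the bus copies $w$.
\item Set all triggers to $1$. Then copy each output $o_i$ to the buffer of $z_i$. Then set all triggers back to their initial value $0$.
\item Copy $U$ to $U'$.
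\item Compute each bit of $U$ from its buffers and backup, with one rule for each line of the truth table.
\end{enumerate}
The registers always hold the values of an actual round.
So the rules in item 2 determine each target, and the inputs of a selector are never all zero.
Conditions (S1) and (S2) are immediate.

For the decomposition, arrange the wires in the shape of the circuit's tree.
At each node of depth $h-1$, insert its triggers as a path directly over its wire.
Hang the remaining $O(1)$ variables and outputs of each node as a separate path under its wire.
Each clique in the definition of the graph uses at most one of these hanging paths, together with wires or triggers over that path.
\end{proof}

\subsection{Forcing ascents to run a program}

\begin{lemma}
\label{lem:vcsp}
Take a program from Lemma~\ref{lem:program} with $T\ge1$, and an integer $\beta>k$.
There is a binary Boolean VCSP with $O(kN)+3Q\beta$ variables and treedepth at most $h+O(1)$, and an assignment from which every weak $k$-ascent has length at least $\beta T/k$.
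\end{lemma}

\begin{proof}
The VCSP contains the variables and outputs of the program.
It also contains $k$ \textbf{copies} $v^1,\dots,v^k$ of each program variable $v$.
The \textbf{copy rules} of $v$ are $v\Rightarrow v^i$ and $\neg v\Rightarrow\neg v^i$.

Split the $j$th instruction executed in the run, numbering from $0$, into \textbf{stages} $3j$, $3j+1$ and $3j+2$.
Each stage $s$ \textbf{checks} a set $\mathcal K_s$ of rules:
\begin{itemize}
\item the \textbf{write} stage $3j$ checks the copy rules of all non-targets;
\item the \textbf{copy} stage $3j+1$ checks these and the rules of the instruction;
\item the \textbf{hold} stage $3j+2$ checks all copy rules and the rules of the instruction.
\end{itemize}
Subscripts that name stages are read modulo $3Q\ge6$.

\paragraph{Hard conditions.}
I add the following variables and conditions.

\emph{Clock.}
There are variables $c_0,\dots,c_{3Q-1}$.
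Either exactly one of them is $1$, or exactly two cyclically consecutive ones are.

\emph{Ballast.}
Each of the $3Q$ stages $s$ has $\beta$ variables $w$ with $c_s\le w$, and with $w\le1-c_{s'}$ for all $s'\notin\{s-1,s,s+1\}$.

\emph{Selectors.}
Extend each output $o_i$ to a block $O_i$ of $k+1-2^i$ variables, all required to equal $o_i$.
Add a block $O'_i$ of $2^i$ variables, all required to equal one member $o'_i$.
Require $o_i+o'_i=yr_i$.

\emph{Certificates.}
For each of the $3Q$ stages $s$ and each rule $\lambda_1\wedge\dots\wedge\lambda_r\Rightarrow\lambda$ in $\mathcal K_s$, add variables $\eta,g_1,\dots,g_r,e_0,\dots,e_r$.
Their \emph{internal} conditions are $e_0\le\eta$, $e_0\le\lambda$ and
\[
\eta\le\lambda_i,\qquad g_i\le1-\lambda_i,\qquad e_i\in\{e_{i-1},g_i\}\qquad(1\le i\le r).
\]
Also require $c_s\le e_r$.
If $e_r=1$ then $e_0=1$ or some $g_i=1$, and so the rule holds.
Thus $c_s=1$ enforces all of $\mathcal K_s$.
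An all-zero certificate puts no restriction on its literals.

Each condition has a quadratic penalty that is zero when the condition holds and a positive integer otherwise.
For literals, $\lambda\le\lambda'$ has the penalty $\lambda(1-\lambda')$, and an equality is two inequalities.
For $e\in\{e',g\}$ use $(e-e')(e-g)$.
For the clock use $(\sum_sc_s-1)(\sum_sc_s-2)$ and the products of non-consecutive clock variables.
For $o+o'=yr$ use
\[
yr-o-o'+2oo'+2(o+o')(2-y-r).
\]
Let $V$ be the sum of all penalties.

I need two facts about single flips of certificate variables that preserve the internal conditions.
\begin{itemize}
\item[(C1)] \emph{If the certificate is not all zero, some variable can be lowered.}
If some $g_i=1$ has $e_i=0$ or $e_{i-1}=1$, lower $g_i$.
Otherwise lower the last $e_i$ that equals $1$.
If there is none, then all $g_i$ are zero too, and we lower $\eta$.
\item[(C2)] \emph{If no variable can be raised, then $\eta$ is the truth value of the premise and $e_r$ is the truth value of the rule.}
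If $e_i<e_{i-1}\vee g_i$ for some $i$, the last such $e_i$ could be raised.
So $e_i=e_{i-1}\vee g_i$ for all $i$, and these conditions do not obstruct raising $e_0$ or a $g_i$.
Hence $\eta=\lambda_1\wedge\dots\wedge\lambda_r$, $e_0=\eta\wedge\lambda$ and $g_i=\neg\lambda_i$.
\end{itemize}

\paragraph{Time.}
The clock \textbf{shows} $t\in\frac12\mathbb Z$ if its variables equal to $1$ are exactly $c_{\lfloor t\rfloor}$ and $c_{\lceil t\rceil}$.
The \textbf{current instruction} at time $t$ is the one executed at stage $\lceil t\rceil$.
An assignment is \textbf{on track at time $t$}, where $0\le t\le3QT$, if
\begin{itemize}
\item $V=0$, all outputs are correct, and the clock shows $t$; and
\item every program variable that is not a target of the current instruction has the value that it has at that point of the run.
\end{itemize}
By (S2), the premises of the current instruction then have their values from the run.
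So whenever its rules are checked, its targets have their new values from the run.

Let $c^*$ be the clock variable for the write stage of the last instruction in the list, and put
\[
\Psi=(1-c^*)\,\Phi(U)+c^*\,\Phi(U').
\]
On track at time $t$, we have $\Psi=\lfloor(t+2)/(3Q)\rfloor$.
Indeed, while $c^*=1$ the set $U'$ holds the old value of $U$, and once $c^*$ returns to $0$ the checks give $U$ its new value.
Thus $2t-6Q\Psi$ depends only on the state of the clock.
We can therefore choose integers $\alpha_s$ and then $\alpha'_s$ so that
\[
P=6Q\Psi+\sum_s\alpha_sc_s+\sum_s\alpha'_sc_sc_{s+1}
\]
equals $2t$ on every assignment that is on track at time $t$.

\paragraph{Fitness.}
Let $A_s$ consist of the ballast and certificate variables of stage $s$.
Define
\[
E=\sum_{\text{selectors}}\Big(\sum_io_i-y\Big),\qquad
G=\sum_s\sum_{w\in A_s}2(2c_{s-1}-1)w+\sum_{\text{certificates}}\eta\lambda .
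\]
Raising a variable of $A_s$ increases $G$ when $c_{s-1}=1$, and lowering it increases $G$ when $c_{s-1}=0$.
Let
\[
f=G+W_1P+W_2E-W_3V,
\]
where each positive integer $W_i$ exceeds the difference between the maximum and minimum of the sum of the terms before it.
Then $f$ is quadratic, and it orders assignments lexicographically by $(-V,E,P,G)$.

There are $O(kN)+3Q\beta$ variables.
For the treedepth, put the clock as a path over the decomposition of the program.
Hang the ballast as leaves under the clock, and the copies as leaves under their originals.
Hang $o'_i$ under the deepest of $y,r_i,o_i$, and the rest of each block as leaves under $o_i$ or $o'_i$.
Finally, hang each certificate as a path under the deepest variable or output of its rule.
This adds $O(1)$ to the height.

\paragraph{There are no shortcuts.}
Let $x$ be on track at time $t$ with $1\le t<3QT$, and let a $k$-step lead to $x'$ with $f(x')\ge f(x)$.
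I claim that $x'$ is on track at a time $t'$ with $t\le t'\le\lfloor t\rfloor+1$.

We have $V(x')=0$.
A clock variable that is $1$ in $x$ and one that is $1$ in $x'$ are equal or consecutive, since otherwise $\beta>k$ ballast variables would flip.
So there is an integer $s\in\{\lfloor t\rfloor-1,\lfloor t\rfloor\}$ such that the clock of $x'$ shows a time $t'$ with $t,t'\in[s,s+1]$.
Let $I$ be the instruction executed at stage $s+1$.

The non-targets of $I$ have their run values in $x$.
This holds by definition unless $t=s$ is a hold stage, and in that case all program variables have their run values.
Stages $s$ and $s+1$ both check the copy rules of the non-targets of $I$.
Changing one of them would take $k+1$ flips, so they have the same values in $x'$.

Now consider a selector.
If its trigger is $0$ in $x'$, then its outputs are zero and correct.
Otherwise, by (S1), its inputs are non-targets of $I$ and have not changed.
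There are two cases.
\begin{itemize}
\item The trigger is also $1$ in $x$. Changing $o_i$ would flip all $k+1$ variables of $O_i\cup O'_i$. So the outputs remain correct.
\item The trigger is $0$ in $x$. Then the step flips $y$, and one of $O_i,O'_i$ for each $i$ with $r_i=1$. As $|O_i|>k/2$, it flips at most one block $O_j$. If it does, then $r_j=1$ and only $2^j-2$ flips remain for the other blocks. Hence no $i>j$ has $r_i=1$, and the outputs are correct. If it does not, the selector contributes $-1$ to $E(x')$.
\end{itemize}
Each selector thus contributes $0$ and is correct, or contributes $-1$.
Since $E(x')\ge E(x)=0$, all outputs of $x'$ are correct and $E(x')=0$.
It follows that $P(x')\ge P(x)=2t$.

Unless $t'=s$ is a hold stage, the current instruction at time $t'$ either is $I$ or belongs to the same execution of $I$.
So $x'$ is on track, and $2t'=P(x')\ge2t$.
Now let $t'=s$ be a hold stage.
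If $t=s$, both assignments satisfy all copy rules, so no program variable changes and $x'$ is on track.
If $t>s$, then $U$ has in $x'$ its run value from just before $I$.
When $I$ is not the last instruction, this is because $U$ consists of non-targets.
When $I$ is the last instruction, it is because $U'$ consists of non-targets and stage $s$ checks $U=U'$.
Thus $P(x')=2s<2t$, a contradiction.
This proves the claim.

\paragraph{There are no early peaks.}
Let $x$ be on track at time $t<3QT$.
If $t$ is not an integer, lowering $c_{\lfloor t\rfloor}$ stays on track and increases $P$.
So let $t=s$ be an integer, and suppose that $x$ is a $k$-peak.

By the definition of $G$ and (C1), all variables of $A_{s'}$ are zero for $s'\notin\{s,s+1\}$.
Likewise, the ballast of stage $s+1$ is all one, and its certificates are as in (C2).
If all rules of $\mathcal K_{s+1}$ hold, raising $c_{s+1}$ gives an assignment on track at time $s+\frac12$, which is fitter.

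So some rule of $\mathcal K_{s+1}\setminus\mathcal K_s$ fails.
Either $s$ is a write stage and this is a rule of the instruction, or $s$ is a copy stage and this is a copy rule of a target.
Flip the variable $v$ in its conclusion.
If $v$ is a selector input, its trigger is $0$ by (S1), so the selector conditions still hold.
If $v$ is a trigger, also flip the blocks needed to keep its outputs correct and its selector conditions true.
With $j$ the largest index such that $r_j=1$, this takes at most
\[
1+(k+1-2^j)+\sum_{i=1}^{j-1}2^i=k
\]
flips in total.

By the choice of checks and (S2), no flipped variable occurs in $\mathcal K_s$ or in a premise of $\mathcal K_{s+1}$.
All rules of $\mathcal K_{s+1}$ with a true premise and a conclusion on $v$ ask for the new value of $v$.
The other rules of $\mathcal K_{s+1}$ with a conclusion on $v$ have $\eta=e_0=0$.
So the new assignment is on track at time $s$, no term $\eta\lambda$ decreases, and at least one increases.
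This contradicts the choice of $x$.

\paragraph{Counting steps.}
Start on track at time $1$.
To do so, give the program variables, copies and blocks their values after the first instruction.
Set $c_1=1$, raise $A_1$ as far as possible, and set all other variables to zero.
By the two claims, a weak $k$-ascent from here is on track at each integer time $1,2,\dots,3QT$ in turn.
For each $0\le\pi<T$, all ballast of stage $1$ flips between times $3Q\pi+1$ and $3Q\pi+3$.
That is $\beta T$ flips, and so at least $\beta T/k$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
For an absolute integer constant $C_0$, the three lemmas give treedepth at most $h+C_0$, at most $C_0k(M+h)+3Q\beta$ variables, and length at least $\beta2^M/k$.
Put
\[
\beta=\Big\lfloor\frac n{6Q}\Big\rfloor,\qquad \mu=\frac{n}{4C_0k},\qquad h=\min\{d-C_0,\lfloor\mu\rfloor\}.
\]
For large enough $C$ we have $\beta>k$, $\beta\ge n/C$ and $h\ge16$.
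Let $R$ be the largest power of two that is at most $\min\{\mu,\max\{h,\log k-1\}\}$.
Let $M$ be the largest power of two that is at most $\min\{\mu,\tow_{h-1}(R/4)\}$.
These satisfy the hypotheses of Lemma~\ref{lem:circuit}, and at most $n$ variables are used.
Add isolated variables to reach $n$; they affect none of the arguments above.
Negate variables so that the initial assignment is $0^n$.

If $M>\mu/2$, then $2^M\ge2^{n/(Ck)}$ for $C\ge8C_0$.
Otherwise $M=\tow_{h-1}(R/4)\le\mu/2$, so $h$ and $R$ are also at most $\mu/2$.
This forces $h=d-C_0$ and $2R>\max\{h,\log k-1\}$.
Hence
\[
d+k\le 2R+C_0+2^{2R+1}\le\tow_{C_1}(R/4)
\]
for an absolute constant $C_1$.
For $C\ge C_0+C_1$, we get $2^M=\tow_h(R/4)\ge\tow_{d-C}(d+k)$.
\end{proof}

\section{Short ascents with slightly smaller treedepth}
\label{sec:short}

The tower in Theorem~\ref{thm:long} is within a constant number of levels of the best possible.

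\begin{theorem}
\label{thm:short}
Let $k\ge1$.
Every Boolean VCSP on $n$ variables of treedepth at most $d$ has, from every initial assignment, a $k$-ascent of length at most $n\cdot\tow_{d+4}(d+k)$.
\end{theorem}

The plan is to keep similar subtrees in the same state.
A $k$-step can break this symmetry, because it can change an ancestor together with a few chosen subtrees.
I show that a suitable improving step can always be followed by improving steps that restore the symmetry.
I use the standard fact that $m$ linear forms on $\mathbb R^D$ take at most $\sum_{i\le D}2^i\binom mi\le(2m+1)^D$ sign patterns in $\{-,0,+\}^m$.
It follows by adding one hyperplane at a time, since each face that the hyperplane cuts becomes three faces.

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Fix an initial assignment $x^0$ and a decomposition.
Its trees can be handled one after another, since an improving $k$-step must improve one of them.
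So assume that there is one tree.
Let $F_v$ be the subtree at $v$, and let $f_v$ be the sum of the constraints whose deepest variable is in $F_v$.
Write its value as $f_v(a,u)$, where $a$ lists the values of the proper ancestors of $v$ and $u$ assigns $F_v$.
Write $u\oplus S$ for $u$ with the set $S$ flipped.

\paragraph{Cores and types.}
Working upwards, I define a list $K_v$ of variables of $F_v$ called the \textbf{core}, a set of \textbf{uniform} assignments to $F_v$, and a \textbf{type} for $v$.
The values of an assignment on $K_v$ form its \textbf{core string}.
Subsets of a core are identified with sets of positions in the list.
Two properties will hold.
\begin{itemize}
\item[(T1)] Each variable of $F_v$ has a representative in $K_v$ that agrees with it in all uniform assignments. So a uniform assignment can be identified with its core string.
\item[(T2)] The restriction of $x^0$ to $F_v$ is uniform. The type determines its core string, and also the set of core strings of all uniform assignments.
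\end{itemize}

An assignment to $F_v$ is uniform if it is uniform on the subtree of each child, and children of the same type have the same core string.
Next, consider each choice of a type of child, an assignment $a'$ to $v$ and its ancestors, a uniform core string $u$ for that type, and a set $S$ of core positions.
Among the children $w$ of that type, \textbf{mark} $k$ with the largest gain $f_w(a',u\oplus S)-f_w(a',u)$, or all of them if there are fewer than $k$.
The core $K_v$ consists of $v$ followed by the cores of the marked children.
The type of $v$ records its depth, the value $x^0_v$, the list of types of its marked children, and the signs of
\begin{equation}
\label{eq:signs}
f_v(a,u\oplus S)-f_v(a,u\oplus S')
\end{equation}
for all $a$, all uniform $u$ and all $S,S'\subseteq K_v$.
Each type that occurs among the children has a marked child, so (T1) and (T2) follow by induction.

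\paragraph{Steps can be moved into the core.}
Let $u$ be uniform and $S\subseteq F_v$ with $|S|\le k$.
I claim that for each $a$ there is $S'\subseteq K_v$ with $|S'|\le|S|$ and $f_v(a,u\oplus S')\ge f_v(a,u\oplus S)$.

Keep $S\cap\{v\}$, and let $a'$ be $a$ extended by the new value of $v$.
By induction, replace each $S\cap F_w$ by a set $S_w\subseteq K_w$.
Suppose that an unmarked child $w$ has $S_w\ne\emptyset$.
There are $k$ children marked for its type, $a'$, its core string and $S_w$.
At most $k-1$ of them are touched by the step.
Moving $S_w$ to an untouched one does not lower the fitness.
Repeating this proves the claim.

\paragraph{Uniformity can be restored.}
Order sets of core positions by size, and then by $\sum_{i\in S}2^i$.
Given $v$, $a$ and a uniform $u$, call $S\subseteq K_v$ a \textbf{record} if $f_v(a,u\oplus S)>f_v(a,u\oplus S')$ for every earlier $S'$.
This depends on $v$ only through its type.

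Let $S$ be a record with $|S|\le k$.
I claim that at most $|F_v|-1$ strictly improving $k$-steps inside $F_v$ lead from $u\oplus S$ to a uniform assignment, whose core string depends only on the type of $v$, on $a$, on $S$ and on the core string of $u$.

For a leaf there is nothing to do.
Otherwise define $a'$ as before, and put $S_w=S\cap K_w$ for each child $w$.
Each $S_w$ is a record for $w$, since replacing it by an earlier set makes $S$ earlier.
For each type $\theta$, let $S_\theta$ be the last of the sets $S_w$ among children of that type.
These children have the same core string in $u$, so $S_\theta$ is a record for all of them.
For each such child with $S_w\ne S_\theta$, flip the symmetric difference of $S_w$ and $S_\theta$ in its core.
This strictly improves fitness.
It flips at most $|S_w|+|S_\theta|\le k$ variables, because the two sets came from different children.

Now apply induction inside each child, with the record $S_\theta$ of its type.
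Children of the same type end with the same core string, so the result is uniform.
The sets $S_\theta$, and hence the final core string, depend only on the stated data.
The number of steps is at most $\sum_w|F_w|=|F_v|-1$.

At the root, suppose that a uniform assignment is not a $k$-peak.
By the first claim, some subset of the core of size at most $k$ is improving.
The earliest improving subset is a record.
By the second claim, we reach a fitter uniform assignment in at most $n$ steps.
Since $x^0$ is uniform, it has a $k$-ascent of length at most $n2^{|K_{\mathrm{root}}|}$.

\paragraph{The size of the core.}
Let $X_0=d+k$ and $X_{i+1}=2^{16dX_i}$.
I show that at depth $d-i$ every core has length at most $X_i$, and there are at most $2^{X_i}$ types.
This is vacuous for $i=0$.
Assume it for $X=X_i\ge2$.
One level higher, a core has length at most
\[
N=1+k\cdot2^X\cdot2^d\cdot4^X\cdot X\le2^{6X}.
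\]
There are at most $(2^X+1)^N$ lists of types of marked children.
Fix one, and put $L=d+2N$, so that $L+1\le2^{7X}$.

Scopes have at most $d$ elements.
By (T1), $f_v(a,u\oplus S)$ is therefore a polynomial of degree at most $d$ in at most $L$ Boolean arguments: $a$, the core string of $u$, and the core string of $u\oplus S$.
It has at most $(L+1)^d$ coefficients.
The differences~\eqref{eq:signs} are at most $4^L$ fixed linear forms in these coefficients.
So the logarithm of the number of types is at most
\[
1+N(X+1)+(2L+2)(L+1)^d\le2^{7X}+2\cdot2^{7X(d+1)}\le2^{16dX}.
\]
This completes the induction.

Finally, $Y_i=32dX_i$ satisfies $Y_{i+1}=32d\cdot2^{Y_i/2}\le2^{Y_i}$, and $Y_0\le32(d+k)^2\le\tow_3(d+k)$.
Hence $|K_{\mathrm{root}}|\le\tow_{d+3}(d+k)$.
\end{proof}

Together, the two theorems locate the treedepth at which short ascents can disappear.

\begin{corollary}
\label{cor:threshold}
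Let $C$ be as in Theorem~\ref{thm:long}, let $n\ge Ck$, and put $\delta=\log^*n-\log^*(k+\log^*n)$.
\begin{enumerate}
\item In some binary Boolean VCSP on $n$ variables of treedepth at most $\delta+C+3$, every weak $k$-ascent from $0^n$ has length at least $2^{n/(Ck)}$.
\item Every Boolean VCSP on $n$ variables of treedepth at most $\delta-6$ has a $k$-ascent of length at most $n\log n$ from every assignment.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $a=k+\log^*n$.
Since $a\le2^n$, we have $\delta\ge-1$.
For $d=\delta+C+3$, we have $d+k\ge a-\log^*a+3\ge a/2$, and so $\log^*(d+k)\ge\log^*a-1$.
Then $\log^*\tow_{d-C-1}(d+k)>\log^*n$, which gives $\tow_{d-C}(d+k)>2^n$.
Apply Theorem~\ref{thm:long}.

For $d\le\delta-6$, we have $d+k\le a$, and so $\log^*\tow_{d+5}(d+k)<\log^*n$.
Thus $\tow_{d+4}(d+k)<\log n$.
Apply Theorem~\ref{thm:short}.
\end{proof}

If $k$ is at least the $j$-fold iterated logarithm of $n$, then $\delta\le j$.
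So for fixed $j$, constant treedepth is enough for length $2^{\Omega(n/k)}$.
The exponent $n/k$ is then of the right order whenever $k\le n/\log n$.
This follows from a simple variant of the vertex cover bound of Cohen et al.~\cite{CJKMV26}.

\begin{proposition}
\label{prop:cap}
Every Boolean VCSP on $n$ variables of treedepth at most $d$ has a $k$-ascent of length at most $(n+1)2^{dn/k}$ from every assignment.
\end{proposition}

\begin{proof}
Let $H$ be the set of variables whose subtrees have more than $k$ elements.
Subtrees at the same depth are disjoint, so $|H|\le dn/k$.
The other variables form subtrees of size at most $k$ with no constraints between them.
In at most $n$ improving steps, optimize these subtrees for the current values on $H$.
If the result is not a $k$-peak, take any improving $k$-step and repeat.
Fitness increases, so no two of the optimized assignments agree on $H$.
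\end{proof}

\section{Conclusion}

For Boolean VCSPs and $k\le\sqrt n$, a constant amount of treedepth separates a guaranteed near-linear $k$-ascent from instances in which all $k$-ascents from some assignment have length $2^{\Omega(n/k)}$.
Restricting to binary constraints, or allowing steps of equal fitness, moves this threshold by at most a constant.
Increasing $k$ lowers it.
Larger steps offer more routes uphill, but they also leave fewer places to stop, and the limit on their size can be used to single out one of many similar subtrees.

Three questions remain.
I have not optimized $C$, so the least constant treedepth that makes all $k$-ascents long for growing $k$ is unknown.
For growing $d$ and $k$, a factor of order $d$ separates the exponents in Theorem~\ref{thm:long} and Proposition~\ref{prop:cap}.
Finally, the ascents in Theorem~\ref{thm:short} are chosen with knowledge of the decomposition, and it would be useful to know which natural rules for choosing $k$-steps do as well.

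\end{document}
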